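# On the Optimality Gap of Fixed Holding Times in a Quantum Repeater

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study whether a quantum repeater under a strict fidelity requirement should keep each entangled pair for as long as the requirement allows. We consider two links with fixed memory allocations, Poisson entanglement generation at rates that are nonincreasing in the number of occupied memories, instantaneous swaps and resets, and no purification. Once a link has two or more memories, no fixed maximum holding times attain the best throughput over all policies. Nevertheless, holding every pair until its deadline and swapping the oldest first always achieves at least 7/8 of that throughput. With $K\ge2$ multiplexed memories per link, the worst-case relative gain of an optimal policy lies between $1/(15K)$ and $1/(2K)$. With at most two memories per link, we find an optimal policy and the exact worst-case guarantee, which is about 92.4% in general and 95.8% under multiplexing. This policy discards the older of two pairs according to the age of the younger one.

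## I. Introduction

A quantum repeater stores an entangled pair from one link until a partner arrives from the other link, and then swaps the two. Because stored pairs decohere, a minimum end-to-end (E2E) fidelity places a deadline on each of them. Mai, La, Battou, Amlou and Nunn [1] study the resulting *swapping capacity* by optimizing one maximum holding time (MHT) per link. In their throughput models, the best MHTs are the deadlines themselves.

**Motivation for Our Study:** In the multiple-memory model of [1], a stored pair occupies a memory that could be generating a new pair. Suppose a link holds two pairs that will soon expire together. They are unlikely both to be used, and keeping both delays their replacement. A fixed MHT cannot react to this situation. We therefore ask: *should a repeater ever discard a pair that is still good, and how much throughput can it gain by doing so?*

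**Summary of Our Contributions:** Our results concern the setting of [1, Sec. IV-C2], in which swapping and reset delays are negligible. We keep the deadlines deterministic and assume that generation rates do not increase with memory occupancy.

First, we reduce the capacity over all causal policies to two single-link control problems. We use this to show that fixed MHTs attain the capacity if and only if each link has one memory (Theorems 1 and 2).

Second, we prove that holding each pair until its deadline and swapping the oldest first achieves at least $7/8$ of the capacity, for all memory sizes, rates and deadlines (Theorem 3).

Third, for links with $K\ge 2$ multiplexed memories each, we show that the worst-case gap is of order exactly $1/K$ (Theorems 4 and 6).

Finally, for at most two memories per link, we find an optimal policy and the sharp constant (Theorems 5 and 6). For arbitrary memory sizes, our results place the best universal constant between $0.875$ and $0.9245$; we do not determine it exactly.

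Section II reviews related work, and Section III states the model. Section IV develops the throughput formulas and upper bounds. Section V bounds the optimality gap, Section VI gives worst-case instances, and Section VII concludes.

**Notation:** $x^+=\max(x,0)$. The variables $Y_1,Y_2,\dots$ are independent and exponential with rate $\mu$, and $*$ denotes convolution on $[0,\infty)$.

## II. Related Work

The analysis in [1] is extended in [2] to probabilistic and mean fidelity constraints and to several matching orders. Both papers optimize constant MHTs and approximate multiple-memory links by Markov chains with exponential lifetimes. Our results do not contradict their optimality statements, which concern that class of policies. For two identical links with unlimited memory and no distillation, Vedantam and Jagannathan [3] show that swapping as soon as possible is optimal. There, a stored pair does not slow generation.

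Early discarding is known to help in longer chains with one memory per link, where the ages of swapped pairs add up. Haldar et al. [4] observe this for learned policies. Chalkias et al. [5] compute optimal policies for four to nine nodes and leave repeaters with more memories open. We are not aware of an earlier parameter-free guarantee for fixed MHTs at a repeater with multiple finite memories. Replacing the oldest stored pair by a new one appears in [6] as a way to improve teleportation fidelity. Reassigning memories between links [7] is a different control, which we do not allow.

The stationary law of a queue with deadlines and state-dependent arrivals is known [8], [9], and Lemma 2 is a special case. We also use a standard exchange argument for deadlines [10] and Dynkin's formula for piecewise-deterministic processes [11]. The form of our question follows universal guarantees for static pricing [12].

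## III. Network Model and Problem Formulation

### A. Assumptions and Setup

**A1.** Link $i\in\{0,1\}$ has $K_i<\infty$ memories. When it stores $n$ pairs, new pairs arrive at Poisson rate $\lambda_{i|n}$, where
$$\lambda_{i|0}\ge\dots\ge\lambda_{i|K_i-1}>0=\lambda_{i|K_i}.$$
We write $\nu_i=\lambda_{i|0}$. A link is *multiplexed* if $\lambda_{i|n}$ is proportional to $K_i-n$, as in the simulations of [1].

**A2.** A pair on link $i$ must be swapped or discarded by age $W_i\in(0,\infty)$. This is the largest wait for which a swap with a fresh partner meets the fidelity requirement, denoted $\bar W_i$ in [1].

**A3.** A swap consumes one pair from each link and succeeds independently with probability $q\in(0,1]$. Swaps and discards free memories immediately.

### B. Problem Formulation

A *policy* decides causally, and possibly at random, when to swap, which pairs to swap, and which pairs to discard. Its throughput is $\limsup_{t\to\infty} q\,\mathbb E[\text{swaps by time }t]/t$, starting from empty memories. The *capacity* $C$ is the supremum of this quantity over all policies.

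A *fixed-MHT policy* swaps as soon as possible, in any matching order, and discards a pair on link $i$ exactly when its age reaches a constant $W_i'\le W_i$. The *baseline* is the fixed-MHT policy with $W_i'=W_i$ that swaps the oldest pair first. Its throughput is $R$.

Call a policy *prompt* if it swaps as soon as possible and every swap or discard removes the oldest pair of a link. Prompt policies meet the fidelity requirement, since one partner in each swap is fresh. A delayed swap might violate the requirement, but we count it anyway. The next lemma shows that this does not change $C$.

**Lemma 1.** *For every policy there is a prompt policy that has made at least as many swaps at all times. If the original policy swaps as soon as possible, the two can have the same queue lengths.*

*Proof.* The prompt policy simulates a copy of the original. Let $n_i$ be the copy's queue lengths and $d$ the prompt policy's lead in swaps. We maintain two invariants:

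- $d\ge\min(n_0,n_1)$;
- the prompt policy holds its $n_i'=(n_i-d)^+$ most recent arrivals on link $i$.

It passes each arrival on link $i$ to the copy with probability $\lambda_{i|n_i}/\lambda_{i|n_i'}\le1$, so the copy has the correct law. The copy holds $n_i\ge n_i'$ unexpired arrivals, so the $n_i'$ most recent arrivals are unexpired.

Suppose a pair arrives on link $i$. If $n'_{1-i}>0$, then $n_i\le d$. The prompt policy swaps, $d$ increases by one, and both invariants persist. If $n'_{1-i}=0$, then $n_{1-i}\le d$. The prompt policy stores the pair, and discards its oldest pair unless $(n_i-d)^+$ has increased.

A swap by the copy lowers $n_0$, $n_1$ and $d$ by one and requires no action. After a discard by the copy on link $i$, the prompt policy discards its oldest pair there, if it has one. Thus $d\ge0$ always. If the copy swaps as soon as possible, then $d=0$ after each event. ∎

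## IV. E2E Entanglement Throughput Models

### A. Busy Periods of One Link

Under a prompt policy, at most one link is nonempty. A *busy period* of link $i$ starts with one fresh pair and ends when the link is empty again. During it, pairs from the other link arrive at rate $\mu=\nu_{1-i}$, and each triggers a swap.

When studying one link, we drop $i$ and write $K$, $W$ and $\lambda_n=\lambda_{i|n}$. The state $s=(r_1\le\dots\le r_n)$ lists the remaining lifetimes. Let $B$ be the mean busy period of the baseline, and let $B^*$ be its supremum over prompt policies. These are finite, since a gap of length $W$ between arrivals ends a busy period. Define
$$w_n=\lambda_1\cdots\lambda_{n-1},\qquad f(t)=e^{-\mu t}\sum_{n\ge1}w_n\frac{t^{n-1}}{(n-1)!},$$
with $w_1=1$ and $w_n=0$ for $n>K$.

**Lemma 2** (cf. [8], [9])**.** *The expected occupation measure of a baseline busy period has density $w_ne^{-\mu(W-r_1)}$ on $0<r_1<\dots<r_n<W$. Hence $B=\int_0^Wf$.*

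*Proof.* Restart the link at rate one when it is empty, and give the empty state mass one. We check the balance equations. Aging multiplies the proposed density at rate $-\mu$, and jumps leave it at rate $\mu+\lambda_n$. The inflow from level $n+1$, by expiry or swap, is
$$w_{n+1}\Big(e^{-\mu W}+\mu\int_0^{r_1}e^{-\mu(W-r)}dr\Big)=\lambda_nw_ne^{-\mu(W-r_1)},$$
which balances these terms. The density at $r_n=W$ equals the arrival flow from level $n-1$. The flow into the empty state is one. The measure is therefore stationary, and regeneration identifies it with the occupation measure. Integrating with $t=W-r_1$ gives $B$. ∎

### B. Upper Bounds for All Policies

Let $s^-$ be $s$ without its oldest pair, $s^\oplus$ be $s$ with a fresh pair added, and $s-t$ be $s$ after aging by $t$. Let $H$ be Lipschitz on each level, with $H(\emptyset)=0$, and put
$$\mathcal AH(s)=\tfrac{d}{dt}H(s-t)\big|_{t=0+}+\lambda_n[H(s^\oplus)-H(s)]+\mu[H(s^-)-H(s)].$$
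For a busy period of length $\tau$ under a prompt policy, Dynkin's formula gives
$$H(W)-\mathbb E\tau=-\mathbb E\int_0^\tau(1+\mathcal AH)\,dt+\mathbb E\sum_{\rm discards}[H(s)-H(s^-)].\tag{1}$$
Here $H(W)$ is the value at one fresh pair, and expiries count as discards. In particular,
$$1+\mathcal AH\le0\ \text{ and }\ H(s^-)\le H(s)\ \text{ for all }s\ne\emptyset\quad\Longrightarrow\quad B^*\le H(W).\tag{2}$$

**Lemma 3.** *The following bounds hold.*

(a) $B^*\le\int_0^\infty f$.

(b) $B^*\le\int_0^We^{(\lambda_1-\mu)t}dt$.

(c) *If $\lambda_n=(K-n)\lambda$, then $B^*\le\int_0^We^{(K\lambda-\mu)t-\lambda\mu t^2/2}dt$.*

*Proof.* For (a), define $h_n$ by $\mu h_n=1+\lambda_nh_{n+1}$ and $h_{K+1}=0$. Take $H(s)=h_1+\dots+h_n$. Then $\mathcal AH=-1$ and $H(W)=\sum_nw_n\mu^{-n}=\int_0^\infty f$, so (2) applies.

For (b) and (c), let $T=T(s)$ be the time the baseline would take to empty $s$ if this link had no further arrivals. It can be written as $T=t_n$, where
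$$t_0=0,\qquad t_k=\min(r_k,\,t_{k-1}+Y_k).$$
This representation gives $\mu\,\mathbb ET\le n$, a coupling with $T(s^-)\le T(s)$, and $T(s^\oplus)=\min(W,T+Y_{n+1})$.

Let $a(t)=\lambda_1-\mu$ in case (b), and $a(t)=K\lambda-\mu-\lambda\mu t$ in case (c). Define $\delta\ge0$ on $[0,W]$ by
$$\delta'=-1-a\delta,\qquad\delta(W)=0.\tag{3}$$
Then $\delta(0)$ is the claimed bound. Moreover, $\delta$ is decreasing. Indeed, $-\delta'e^{\int a}$ has derivative $a'\delta e^{\int a}\le0$ and is positive at $W$.

Set $h(t)=\int_0^t(\mu\delta-\delta')$ and $H(s)=\mathbb Eh(T(s))$. Since $h$ is increasing, $H(s^-)\le H(s)$. Also,
$$\mathbb Eh(\min(W,t+Y_1))-h(t)=\int_t^We^{-\mu(u-t)}h'(u)\,du=\delta(t).$$
Thus $H(W)=\delta(0)$ and $H(s^\oplus)-H(s)=\mathbb E\delta(T)$.

The Markov property of the process without arrivals gives
$$\mathbb Eh((T-\epsilon)^+)=e^{-\mu\epsilon}H(s-\epsilon)+\mu\epsilon H(s^-)+o(\epsilon).$$
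Hence the aging and swap terms of $\mathcal AH$ sum to $-\mathbb Eh'(T)$, and
$$1+\mathcal AH=\mathbb E\big[(\lambda_n-\mu-a(T))\,\delta(T)\big].$$
In case (b), this is nonpositive because $\lambda_n\le\lambda_1$. In case (c), it equals $\lambda\,\mathbb E[(\mu T-n)\delta(T)]$. As $\delta$ is decreasing, Chebyshev's association inequality bounds this by $\lambda(\mu\mathbb ET-n)\,\mathbb E\delta(T)\le0$. ∎

### C. From Busy Periods to Capacity

Let $B_i$ and $B_i^*$ refer to link $i$, and define
$$\Psi(b_0,b_1)=\frac{\nu_0\nu_1(b_0+b_1)}{1+\nu_0b_0+\nu_1b_1},\qquad p_i=\frac{\nu_iB_i}{1+\nu_iB_i},\qquad p_i^*=\frac{\nu_iB_i^*}{1+\nu_iB_i^*}.$$

**Theorem 1.** *We have $R=q\Psi(B_0,B_1)$ and $C=q\Psi(B_0^*,B_1^*)$. If $p_i\ge\kappa p_i^*$ for both links and some $\kappa\in(0,1]$, then $R\ge\kappa C$.*

*Proof.* Lemma 3(b) implies $(\nu_{1-i}-\nu_i)B_i^*<1$. On the box $0\le b_i\le B_i^*$, it follows that $\Psi<\min(\nu_0,\nu_1)$ and
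$$\frac{\partial\Psi}{\partial b_i}=\frac{\nu_i(\nu_{1-i}-\Psi)}{1+\nu_0b_0+\nu_1b_1}>0.$$

By Lemma 1, we need only consider prompt policies. A *cycle* is an idle period followed by a busy period, which belongs to link $i$ with probability $\nu_i/(\nu_0+\nu_1)$. Suppose that, given the past, link-$i$ busy periods have mean at most $b_i\le B_i^*$. Put $g=\Psi(b_0,b_1)$. The number of swaps in a cycle minus $g$ times its length has conditional mean at most
$$\frac{\sum_i\nu_i(\nu_{1-i}-g)b_i-g}{\nu_0+\nu_1}=0.$$
Sum over the cycles begun by time $t$. The last one overshoots $t$ by a bounded mean, so
$$\text{throughput}\le q\Psi(b_0,b_1).\tag{4}$$
For i.i.d. cycles with mean busy periods $b_i$, the renewal reward theorem gives equality. This proves both formulas.

For the last claim, let $u\in[\kappa,1]$ and define $x_i=\nu_ib_i$ by $x_i/(1+x_i)=up_i^*$. The numbers $y_i=x_i(\nu_{1-i}-\Psi)$ are nonnegative and sum to $\Psi$. Therefore
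$$u\frac{d\Psi}{du}=\sum_iy_i\frac{1+x_i}{1+x_0+x_1}\le\Psi.$$
So the value of $\Psi$ at $u=\kappa$ is at least $\kappa$ times its value at $u=1$. Monotonicity of $\Psi$ completes the proof. ∎

It now suffices to compare $p$ with $p^*$ on a single link. If $K=1$, Lemmas 2 and 3(b) give $B=B^*$, so such a link causes no loss.

## V. The Optimality Gap for a Given Fidelity

### A. Fixed Holding Times Are Suboptimal

**Theorem 2.** *If $K_0=K_1=1$, then $R=C$. Otherwise, every fixed-MHT policy has throughput strictly below $C$.*

*Proof.* The first claim follows from $B=B^*$. For the second, take a link with $K\ge2$. A zero MHT gives empty busy periods. Otherwise, since lowering $W$ cannot increase $B^*$, we may take $W$ to be the MHT in use.

Fix a small $\epsilon>0$. Consider the event that the link fills within time $\epsilon/2$ of the start of a busy period, and no swap occurs until the youngest pair has remaining lifetime $\epsilon$. Its probability is positive and does not depend on the matching order. At the end of this event, all $K$ remaining lifetimes lie in $[\epsilon/2,\epsilon]$.

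From then on, the fixed-MHT policy generates nothing for time $\epsilon/2$, unless a swap occurs. The probability of a new arrival before the link empties is thus at most $\lambda_1\epsilon/2+O(\epsilon^2)$. After such an arrival, the remaining mean length is at most $B^*+O(\epsilon)$. This is because, with probability $1-O(\epsilon)$, only the new pair is left after a further time $\epsilon$. The total remaining mean is therefore at most
$$\epsilon+\lambda_1B^*\epsilon/2+O(\epsilon^2).$$

Alternatively, keep only the youngest pair, replace it if a new one arrives, and then continue near-optimally. This yields at least $\epsilon+\lambda_1B^*\epsilon-O(\epsilon^2)$, which is larger for small $\epsilon$.

The modified policy has mean busy period at most $B^*$ by Lemma 1. The fixed-MHT policy thus falls short of $B^*$ by a positive constant, uniformly in the past. Now apply (4) and the strict monotonicity of $\Psi$. ∎

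### B. A Universal Guarantee

Lemma 3(a) ignores deadlines, whereas Lemma 3(b) ignores memory limits. We show that the baseline always comes close to the smaller of these two bounds.

**Theorem 3.** *Under A1–A3, $R\ge\frac78\,C$.*

*Proof.* Take a link with $K\ge2$. Write $\lambda=\lambda_1$ and $\alpha=\lambda-\mu$, and let $b$ be the smaller of the bounds in Lemma 3(a) and (b). We will prove
$$7/B\le8/b+\lambda.\tag{5}$$
Since $B^*\le b$ and $\lambda\le\lambda_0$, this gives
$$\frac7p=7+\frac7{\lambda_0B}\le8+\frac8{\lambda_0B^*}=\frac8{p^*},$$
and Theorem 1 finishes the proof. Lowering $W$ only lowers $B$, so in proving (5) we may assume
$$b=\int_0^We^{\alpha t}dt\le\int_0^\infty f.$$

• *Base case: $f=(1+\lambda t)e^{-\mu t}$ and $b=1/\mu+\lambda/\mu^2$.* Choose the time unit so that $\lambda=1$, and set $\rho=1/\mu$ and $z=1/(1+\rho)$. Then $b=(1-z)/z^2$ and $e^{\alpha W}=\rho^2$. The logarithmic mean is at most the arithmetic mean, so
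$$y:=\mu W=\frac{2\ln\rho}{\rho-1}\ge4z,$$
with $y=2$ when $\rho=1$. Integration gives $B/b=1-e^{-y}(1+(1-z)y)$, which increases with $y$. It therefore suffices to check (5) at $y=4z$, where it reads
$$e^{4z}(1-z+z^2)-(1+4z-4z^2)(1-z+8z^2)\ge0.$$
The left side is
$$z^2\Big(5-\tfrac{88}3z+40z^2+\tfrac{128}{15}z^3+\tfrac{352}{45}z^4+\cdots\Big).$$
All omitted coefficients are positive, since $4^n/n!$ decreases for $n\ge4$. The tangent bounds $z^3\ge z/3-2/27$ and $z^4\ge(4z-1)/27$ show that the bracket is at least $4.07-25.4z+40z^2$. This quadratic has negative discriminant, so (5) holds.

• *Case $b\le1/\mu+\lambda/\mu^2$.* Use $f\ge(1+\lambda t)e^{-\mu t}$ and substitute $u=\int_0^te^{\alpha v}dv$ to get
$$B\ge\int_0^b(1+\lambda t(u))\,e^{-\lambda t(u)}du.$$
Keeping $b$ and $\lambda$ fixed, increase $\mu$ until $b=1/\mu+\lambda/\mu^2$. This increases $t(u)$ and hence decreases the integrand. The value $t(b)$ stays finite because $(\mu-\lambda)b<1$. We have reached the base case.

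• *Case $b>1/\mu+\lambda/\mu^2$.* Choose $c\in(0,\mu)$ with $b=(c+\lambda)/(\mu c)$, and put $\eta=\mu-c$. We first replace the weights $w_n$ by $\tilde w_1=1$ and $\tilde w_n=\lambda\eta^{n-2}$ for $n\ge2$. These satisfy
$$\sum_n\tilde w_n\mu^{-n}=b\le\sum_nw_n\mu^{-n}.$$
The ratio $w_n/\tilde w_n$ starts at one, and its successive factors from $n=2$ onward are the nonincreasing numbers $\lambda_n/\eta$. Hence $w_n-\tilde w_n$ is first nonnegative and then nonpositive. Now
$$B=\sum_nw_n\mu^{-n}\Pr(Y_1+\dots+Y_n\le W),$$
and the probabilities decrease with $n$. It follows that
$$B\ge F:=\int_0^W\tilde f,\qquad \tilde f=e^{-\mu t}+\lambda\varphi,\qquad\varphi(t)=\frac{e^{-ct}-e^{-\mu t}}{\eta}.$$

Next we deform this instance to the base case. Fix $\alpha$, $b$ and $W$. Vary $\mu$, with $\lambda=\alpha+\mu$ and with $c$ determined by $b=(c+\lambda)/(\mu c)$. Setting $A=\alpha+1/b=e^{\alpha W}/b>0$, the constraint becomes
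$$(\mu-1/b)(c-1/b)=A/b,$$
where both factors are positive. As $\mu$ decreases, $c$ increases, and the base case is reached at $\mu=c$. Along the way $\lambda-\eta=\alpha+c>A$, and $S=\mu+c$ satisfies $0\le dS/d\mu\le1$.

The Laplace transforms of $\varphi$ and $\tilde f$ are $1/Q$ and $(\zeta+S+\alpha)/Q$, where $Q=\zeta^2+S\zeta+(S+\alpha)/b$. The $S$-derivative of the second transform is $-A\zeta/Q^2$. Therefore
$$\frac{dF}{d\mu}=-A\,(\varphi*\varphi)(W)\,\frac{dS}{d\mu}.\tag{6}$$

To compare this with $F^2$, let
$$x(t)=\frac{\varphi(t)\varphi(W-t)}{W\varphi(W)},\qquad m=\frac1W\int_0^Wx(t)\,dt.$$
We have $e^{\mu t}\varphi(t)/t=\int_0^1e^{\eta tv}dv$. Chebyshev's inequality thus gives $x(t)\le\frac tW(1-\frac tW)$, so $x\le1/4$ and $m\le1/6$. Direct calculation gives
$$\tilde f(t)\tilde f(W-t)=\tilde f(W)+\lambda(\lambda-\eta)\varphi(t)\varphi(W-t)$$
and
$$\frac{\tilde f(W)}{\varphi(W)}=\lambda+\frac{\eta}{e^{\eta W}-1}\ge\lambda-\eta+\frac1W\ge A+\frac1W.$$
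Combining these facts,
$$\frac{\tilde f(t)\tilde f(W-t)}{\varphi(W)}\ge A+\frac1W+A^2Wx\ge A(1+2\sqrt x)\ge A(1+x)^2.$$
By symmetry and the arithmetic–geometric mean inequality,
$$F\ge\int_0^W\sqrt{\tilde f(t)\tilde f(W-t)}\,dt\ge W\sqrt{A\varphi(W)}\,(1+m).$$
Consequently,
$$A(\varphi*\varphi)(W)=AW^2\varphi(W)\,m\le\frac{m}{(1+m)^2}F^2\le\frac6{49}F^2.$$
By (6), the derivative of $7/F-\lambda$ with respect to $\mu$ is at most $6/7-1<0$. Its original value is thus at most its value in the base case, which is at most $8/b$. This proves (5). ∎

### C. Multiplexed Memories

With many multiplexed memories, freeing one of them changes the generation rate only slightly. The next bound makes this uniform in the rates and deadlines.

**Theorem 4.** *If both links are multiplexed and $K=\min(K_0,K_1)$, then $C\le\big(1+\frac1{2K}\big)R$.*

*Proof.* Consider one link with $K$ memories; a link with more satisfies a stronger bound. Choose the time unit so that $\lambda_n=K-n$. Then $f(t)=(1+t)^{K-1}e^{-\mu t}$.

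Let $a(t)=K-\mu(1+t)$, and let $\delta$ solve (3), so that $B^*\le\delta(0)$. The function
$$\beta(t)=\frac{\int_t^Wf}{(1+t)f(t)}$$
satisfies $(1+t)\beta'=-1-a\beta$, with $\beta(W)=0$ and $\beta(0)=B$. Define
$$c(t)=\frac{1+ta(t)}2,\qquad V=\delta-(1+t)\beta-c\beta\delta.$$
Substituting the two differential equations yields
$$V'-\Big(\frac c{1+t}-a\Big)V=\beta\delta\Big(\frac{c^2+ca}{1+t}-c'\Big)=\beta\delta\,\frac{1+t^2a^2+2ta^2+2\mu t(1+t)}{4(1+t)}\ge0.$$
Since $V(W)=0$, we obtain $V(0)\le0$. This means
$$\frac1B\le\frac1{\delta(0)}+\frac12\le\frac1{B^*}+\frac12.$$
As $\lambda_0=K$ and $p^*\le1$, it follows that $1/p\le1/p^*+1/(2K)\le(1+1/(2K))/p^*$. Apply Theorem 1. ∎

### D. Two Memories per Link

For a link with $K=2$, choose the time unit so that $\lambda_1=1$. The optimal policy is described by a function $G$, the marginal value of the remaining lifetime of a lone pair.

**Lemma 4.** *There is a positive, nonincreasing $G\in C^1[0,W]$ such that*
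$$G'=-(1+\mu)G+k,\qquad k(r)=e^{-\mu r}(1-G(W-r))^+,\qquad G(0)=1+\int_0^WG.\tag{7}$$

*Proof.* Let $L=(1+W)(1+\mu)/\mu$. Consider the compact convex set of nonincreasing, $(1+\mu)L$-Lipschitz functions from $[0,W]$ to $[0,L]$. For $G$ in this set, $k$ is nonincreasing and takes values in $[0,1]$.

The linear problem $\tilde G'=-(1+\mu)\tilde G+k$ with $\tilde G(0)=1+\int_0^W\tilde G$ has the unique solution
$$\tilde G(r)=\tilde G(0)e^{-(1+\mu)r}+\int_0^re^{-(1+\mu)(r-t)}k(t)\,dt.\tag{8}$$
Here $1\le\tilde G(0)\le L$, because $\int_0^We^{-(1+\mu)r}dr<1/(1+\mu)$ and the last term of (8) lies in $[0,1]$. Since $k$ is nonincreasing, (8) also gives $\tilde G\ge k/(1+\mu)$. Thus $-(1+\mu)L\le\tilde G'\le0$. The map $G\mapsto\tilde G$ is a continuous self-map of the set, and Schauder's theorem provides a fixed point. ∎

For $\sigma\ge1$, define
$$N(x)=e^x-1-x-\frac{x^2}2,\qquad\varepsilon_\sigma=\max_{x>0}\frac{N(x)}{(e^x-1)\big(1+\sigma(x+x^2/2)\big)}.$$
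Numerically, $\varepsilon_1\approx0.07554$ and $\varepsilon_2\approx0.04156$, attained near $x=2.26$ and $x=2.05$.

**Theorem 5.** *Suppose $K_0,K_1\le2$.*

(a) *On each two-memory link, let $G$ solve (7) and put $\theta=\max\{r\le W:G(r)\ge1\}$. Then $B^*=\int_0^WG$. The capacity is attained by the prompt policy whose only early discards follow this rule: when two pairs are stored, discard the older one once the younger has remaining lifetime at most $\theta$.*

(b) *If $\lambda_{i|0}\ge\sigma\lambda_{i|1}$ on each two-memory link, then $R\ge(1-\varepsilon_\sigma)C$.*

*Proof.* (a) Define
$$H(r)=\int_0^rG,\qquad H(r_1,r_2)=H(r_2)+\int_0^{r_1}e^{-\mu t}(1-G(r_2-t))^+dt.$$
Clearly $H(s^-)\le H(s)$. Equality holds at every expiry, and also whenever $r_2\le\theta$. With one pair stored,
$$1+\mathcal AH=1-G(r)-(1+\mu)H(r)+H(W)+\int_0^rk.$$
By (7), this vanishes at $r=0$ and has derivative zero. With two pairs stored, differentiation gives
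$$1+\mathcal AH=-(G(r_2)-1)^+.\tag{9}$$
Hence $B^*\le H(W)$ by (2). Under the stated rule, both terms on the right of (1) vanish, so the rule attains this bound. Theorem 1 then gives optimality for the repeater.

(b) Apply (1) to the baseline, using (9) and Lemma 2. With $y=\mu W$,
$$B^*-B=\int_0^W(G(r)-1)^+\int_0^re^{-\mu(W-r_1)}dr_1\,dr\le e^{-y}\int_0^Wr\,e^{\mu r}(G(r)-1)^+dr.\tag{10}$$
Lemma 3(b) gives $B^*\le e^W-1$. Thus $\gamma=(1+B^*)e^{-(1+\mu)W}$ satisfies
$$\gamma\le1,\qquad\frac{\gamma}{B^*}\ge\frac{e^{-y}}{e^W-1}\ge\frac{1-y}{e^W-1}.$$
By (8), $G\ge\gamma$ on $[0,W]$, so $k(r)\le(1-\gamma)e^{-\mu r}$. Substituting this back into (8) gives
$$e^{\mu r}(G(r)-1)\le B^*e^{-r}-\gamma(1-e^{-r})-\mu r.$$
Dividing by $B^*$, we obtain
$$\frac{e^{\mu r}(G(r)-1)^+}{B^*}\le\frac{e^{W-r}-1+y\,(1-e^{-r}-r/W)^+}{e^W-1}.\tag{11}$$

We have $\int_0^Wr(e^{W-r}-1)\,dr=N(W)$. We claim that
$$J:=\int_0^Wr\,(1-e^{-r}-r/W)^+dr\le N(W)/3.$$

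- If $W\le1$, then $J=0$.
- If $1<W\le1.6$, the bracket is at most $1-(1+\ln W)/W<1/9$. Hence $J\le W^3/18\le N(W)/3$.
- If $W>1.6$, the bracket is at most $r(1-r/W)$. Hence $J\le W^3/12\le W^3(20+5W+W^2)/360\le N(W)/3$.

Together with (10) and (11), this gives
$$1-\frac B{B^*}\le e^{-y}\Big(1+\frac y3\Big)\frac{N(W)}{e^W-1}\le e^{-2y/3}\frac{N(W)}{e^W-1}.$$
The probability density proportional to $1+t$ on $[0,W]$ has mean at most $2W/3$. Jensen's inequality therefore yields $B\ge e^{-2y/3}(W+W^2/2)$. Since $\lambda_0\ge\sigma$,
$$1-\frac p{p^*}=\frac{1-B/B^*}{1+\lambda_0B}\le\frac{N(W)}{(e^W-1)\big(1+\sigma(W+W^2/2)\big)}\le\varepsilon_\sigma.$$
Theorem 1 completes the proof. ∎

The threshold in (a) does not involve the age of the pair being discarded. Keeping the older pair pays off only if a swap uses it and thereby spares the younger pair. The benefit therefore depends on how much life the younger pair has left.

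## VI. Worst-Case Evaluation

We now evaluate both throughputs when link 1 is much slower than link 0. Let $K\ge2$, $W$ and $\lambda_n$ refer to link 0, and define
$$Z=\sum_{n=0}^K\lambda_0\cdots\lambda_{n-1}\frac{W^n}{n!},\qquad Z^*=1+\frac{\lambda_0}{\lambda_1}\big(e^{\lambda_1W}-1\big).$$

**Lemma 5.** *As $\nu_1\to0$, with link 0 and $W_1$ fixed,*
$$\frac R{q\nu_1}\to1-\frac{e^{-\nu_0W_1}}Z,\qquad\frac C{q\nu_1}\to1-\frac{e^{-\nu_0W_1}}{Z^*}.$$

*Proof.* On link 0 we have $\mu=\nu_1\to0$, so $1+\nu_0B_0\to Z$ by Lemma 2. The policy that keeps only the youngest pair has mean busy period $m/(1-\lambda_1m)$, where $m=\int_0^We^{-(\lambda_1+\mu)t}dt$. This tends to $(e^{\lambda_1W}-1)/\lambda_1$, as does the upper bound in Lemma 3(b). Hence $1+\nu_0B_0^*\to Z^*$.

On link 1, both $B_1$ and $B_1^*$ lie between $\int_0^{W_1}e^{-\nu_0t}dt$ and $\int_0^{W_1}e^{(\nu_1-\nu_0)t}dt$. Substitute these limits into Theorem 1. ∎

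**Theorem 6.** *The constant $1-\varepsilon_\sigma$ in Theorem 5(b) is best possible. For each $K\ge2$, there are multiplexed links with $K_0=K_1=K$ for which $C\ge\big(1+\frac1{15K}\big)R$.*

*Proof.* Let $\nu_1\to0$ and then $W_1\to0$. By Lemma 5,
$$\frac CR\to\frac{1-1/Z^*}{1-1/Z}=1+\frac{Z^*-Z}{Z^*(Z-1)}.$$
For the first claim, take $K_0=2$, $K_1=1$ and $(\lambda_0,\lambda_1)=(\sigma,1)$. Let $W$ be the maximizer in the definition of $\varepsilon_\sigma$. The limit equals $1/(1-\varepsilon_\sigma)$.

For the second claim, take $\lambda_n=K-n$ and $W=2/(K-1)$. Then
$$Z=\Big(\frac{K+1}{K-1}\Big)^K,\qquad Z^*=e^2+\frac{e^2-1}{K-1}.$$
For $K=2$, the limit exceeds $1.043$. For $K\ge3$, the series $\ln Z=2\sum_{j\ge0}K^{-2j}/(2j+1)$ gives $Z\le8$ and
$$Z-e^2\le Z(\ln Z-2)\le\frac{16}{3(K^2-1)}\le\frac4{3(K-1)}.$$
Thus $Z^*-Z>5/(K-1)$, while $Z^*(Z-1)<75$. The limit exceeds $1+1/(15K)$. ∎

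Table I collects the guarantees. Two multiplexed memories correspond to $\sigma=2$.

**Table I.** Worst-case value of $R/C$ under A1–A3.

| Links | $\inf R/C$ |
|---|---|
| One memory each | $1$ |
| At most two memories each, multiplexed | $1-\varepsilon_2\approx0.9584$ |
| At most two memories each, any rates | $1-\varepsilon_1\approx0.9245$ |
| $K\ge2$ multiplexed memories each | between $\frac{2K}{2K+1}$ and $\frac{15K}{15K+1}$ |
| Any memory sizes and rates | between $7/8$ and $1-\varepsilon_1$ |

A small throughput gap can coexist with a large gap in the storage time needed. In Lemma 5, $Z$ grows polynomially in $W$, whereas $Z^*$ grows exponentially. For example, let link 0 have two multiplexed memories of rate $\lambda$ each, and let $\nu_1,W_1\to0$. To swap 99% of the slow link's pairs, the baseline needs $\lambda W=9$. Keeping only the youngest pair needs $\lambda W=\ln50.5\approx3.92$, so it tolerates a stricter fidelity requirement at the same throughput.

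## VII. Concluding Remarks

We compared fixed holding times with the best causal policy for a repeater with negligible swapping and reset delays and with generation rates that are nonincreasing in occupancy. Discarding usable pairs strictly helps whenever a link has more than one memory. The baseline nevertheless retains at least $7/8$ of the capacity, and its worst-case loss under multiplexing is of order $1/K$.

We conjecture that two memories are the worst case. The constants $1-\varepsilon_1$ and $1-\varepsilon_2$ would then hold for all memory sizes, with general and multiplexed rates respectively. Extending the guarantees to nonzero reset delays also remains open, because the two links no longer separate into independent busy-period problems.
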